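# The Metric Traveling Salesman Problem with Pickup and Delivery: Approximation Thresholds and Limits of Polyhedral Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), a vehicle of unlimited capacity must visit the origin of each of $n$ requests before its destination. When costs are metric and the vehicle returns to its starting point, going twice around a traveling salesman (TSP) tour solves the problem at twice the cost. We show that this factor cannot be recovered in the worst case. If $\mathrm P\ne\mathrm{NP}$, the approximation threshold of the metric TSPPD is exactly twice that of the metric TSP, and it is exactly 2 in the Euclidean plane. Without any complexity assumption, the infimum of the metric integrality gaps of polynomial-size linear relaxations is exactly twice as large for the TSPPD as for the TSP, and the same holds for semidefinite relaxations. Any fixed gap below 2 on planar instances requires size $2^{n^{\Omega(1)}}$. All results extend to requests with a fixed number $h$ of ordered stops, with $h$ in place of 2.

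**Keywords.** Traveling salesman problem, pickup and delivery, precedence constraints, hardness of approximation, integrality gap, extended formulations.

## 1 Introduction

This paper determines how much harder the traveling salesman problem becomes, in the worst case, when its vertices are paired by precedence constraints. In the TSPPD each request has a pickup vertex and a delivery vertex, and one seeks a cheapest tour in which every pickup comes before its delivery. We assume throughout that costs are metric and that the start and end depots are at the same place. The problem is then the single-vehicle dial-a-ride problem without capacities or time windows. It is also the simplest symmetric version of the precedence-constrained TSP (Balas et al. [1995]).

The TSPPD polytope was studied by Ruland and Rodin [1997] and by Dumitrescu et al. [2008]. The latter paper derives several classes of valid inequalities and facets, yet its bounds remain much weaker than those familiar from the TSP. On its TSPLIB-based instances the basic relaxation leaves an average gap of 14%, and the added cuts close about half of it. This raises the question of whether further inequalities, or any other efficient method, can account for the cost of precedence.

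The known approximation algorithms make no attempt to do so. They go twice around a TSP tour, which gives the ratio 4 of Psaraftis [1983] with a tree-based tour and the ratio 3 with the tour of Christofides [1976]. In the plane, the schemes of Arora [1998] and Mitchell [1999] give $2+\varepsilon$. To our knowledge, the only lower bounds were those inherited from the TSP, such as $123/122$ for algorithms (Karpinski et al. [2015]) and $1.0088$ for small relaxations (Pelleriti and Pokutta [2026]). In particular, a planar approximation scheme had not been excluded. Stronger hardness results use features that the TSPPD lacks: long precedence chains (Charikar et al. [1997]) or a vehicle capacity (Zhao and Xiao [2026]).

We prove that going around twice is optimal, in the following senses.

1. If $\mathrm P\neq\mathrm{NP}$, the approximation threshold of the metric TSPPD is exactly twice that of the metric TSP, whatever the latter may be (Theorem 5.1). In the Euclidean plane it is exactly 2 (Theorem 5.4).
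2. Unconditionally, the same doubling holds for the best metric integrality gap of polynomial-size linear or semidefinite relaxations that do not depend on the costs (Theorem 6.4). Thus, among such relaxations, those that ignore precedence altogether already approach the best worst-case gap. A fixed gap below 2 in the plane requires size $2^{n^{\Omega(1)}}$ (Theorem 6.3).
3. Unless $\mathrm{NP}=\mathrm{coNP}$, no family of valid inequalities recognizable in NP yields polynomial-size branch-and-cut trees that certify a fixed ratio below 2 on all planar instances (Theorem 6.5).

The proofs rest on one construction, in which precedence pairs force almost every one of many copies of a TSP instance to be toured twice. It uses the conflict graph of Feige et al. [1996]. Gap amplification by products comes from the work of Jiang and Li [1995] on supersequences, and back-and-forth motion on a line was used by Charikar et al. [1997]. We need more than these reductions state: in a negative instance, no constant fraction of the copies can be ordered cheaply. Svensson [2013] obtained a property of this kind for feedback vertex sets from the Unique Games Conjecture, which we do not use.

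Section 2 gives the model and the two external lower bounds on which we rely. The instances are built in Section 3, and their tours are analyzed in Section 4. Approximation thresholds are derived in Section 5 and polyhedral results in Section 6. Section 7 concludes.

## 2 Mathematical model

Fix an integer $h\ge2$. In the *$h$-TSPPD* the vertex set is $V=\{0,1,\dots,hn+1\}$, and $E$ is the edge set of the complete graph on $V$. Request $i\in\{1,\dots,n\}$ consists of the vertices $i,n+i,\dots,(h-1)n+i$. A *feasible tour* is a Hamiltonian path from depot $0$ to depot $hn+1$ that visits the vertices of each request in this order, closed by the edge $(0,hn+1)$. The TSPPD is the case $h=2$. We identify a tour with its incidence vector, and we call the positions $0,\dots,hn+1$ along it *times*.

A cost vector $c$ is *metric* if it is non-negative, satisfies the triangle inequality and has $c_{0,hn+1}=0$. It is *planar* if, moreover, it consists of the Euclidean distances between points of $\mathbb Q^2$. Several vertices may share a location. We write $\mathrm{OPT}(c)$ for the optimal cost, and $\mathrm{TSP}(c)$ for the optimal cost without precedence constraints. Algorithms are deterministic. The *approximation threshold* of a problem is the infimum of the ratios attainable in polynomial time.

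**Proposition 2.1** (folklore; see Psaraftis [1983]). *For metric $c$, a TSP tour of cost $C$ can be turned in polynomial time into a feasible tour of cost at most $hC$. Hence $\mathrm{TSP}(c)\le \mathrm{OPT}(c)\le h\,\mathrm{TSP}(c)$.*

*Proof.* Follow the tour $h$ times, serve the $j$-th vertex of every request in round $j$, and take shortcuts. □

Let $A$ be a binary matrix with $L$ rows and three ones in each row. Rows may repeat. For $b\in\mathbb F_2^L$ and an assignment $\sigma$, let $\mathrm{val}(b,\sigma)$ be the fraction of the equations $A\sigma=b$ that hold over $\mathbb F_2$. Put $\mathrm{val}(b)=\max_\sigma\mathrm{val}(b,\sigma)$, and call $b$ *far* if $\mathrm{val}(b)\le0.52$.

**Theorem 2.2** (Håstad [2001]). *Given $(A,b)$, it is NP-hard to distinguish $\mathrm{val}(b)\ge0.96$ from $\mathrm{val}(b)\le0.52$.*

For a non-negative matrix $B$, let $\operatorname{rk}B$ be its *positive semidefinite rank*. This is the least order of positive semidefinite matrices $F_i,G_j$ with $B_{ij}=\operatorname{tr}(F_iG_j)$. The next result is the rank form of Main Theorem 3(i) in the cited paper, with guarantees $(0.98,0.52)$.

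**Theorem 2.3** (Pelleriti and Pokutta [2026]). *For every large $m$ there is such a matrix $A_m$, with $L=\Theta(m)$ rows, for which the matrix $(0.98-\mathrm{val}(b,\sigma))$, indexed by the far vectors $b$ and all assignments $\sigma$, has positive semidefinite rank $2^{\Omega(L)}$.*

## 3 A family of instances

The construction takes a system $(A,b)$ and a metric TSP instance $(Z,d)$ with $m\ge3$ points and a root $z_0\in Z$. Fix an integer $p\ge4h$, put $\delta=1/p$, and fix an integer $k$ such that

$$12h\cdot0.9944^k\le\delta^3. \tag{1}$$

Note that $0.9944=0.88\cdot1.13$. Define

$$\lambda=\frac{\delta}{2\cdot0.88^k},\qquad \varphi(v)=\delta\left(\frac{1-v/8}{0.88}\right)^k .$$

Then $\lambda\ge4\delta$, the function $\varphi$ decreases on $[0,1]$, and $\varphi(0.96)=\delta$. The numbers $h$, $p$ and $k$ are treated as constants.

### 3.1 Words and cells

A *label* is a row index of $A$ together with an assignment to the three variables of that row. Let $W$ be the set of the $8L$ labels. Two labels *conflict* if they give different values to a common variable. Let $W_b$ be the set of labels that satisfy their equation, and $W^\sigma$ the set of labels that agree with $\sigma$. Then

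$$|W_b|=4L,\qquad |W^\sigma|=L,\qquad |W_b\cap W^\sigma|=L\,\mathrm{val}(b,\sigma).$$

Any conflict-free set of labels lies in some $W^\sigma$, and such a $\sigma$ is easy to compute.

**Definition 3.1.** *A* word *is an element of $(W\times\{-,+\})^k$. Its* color *is the element of $W^k$ obtained by deleting the signs. We write $w\to w'$ if, at the first position where the two words differ, $w$ has a letter $(u,-)$ and $w'$ has a letter $(u',+)$ such that $u$ and $u'$ conflict.*

**Example.** Let $k=1$ and let $u,u'$ conflict. Then $(u,-)\to(u',+)$ and $(u',-)\to(u,+)$. In an order that respects $\to$, the two words of color $u$ can be adjacent, and so can those of color $u'$, but not both pairs at once.

Put $\ell=p|W|^k$.

**Definition 3.2.** *A* cell *is a triple $(w,r,a)$, where $w$ is a word, $r\in\{1,\dots,\ell\}$ is its* lap, *and $a\in\{0,\dots,p-1\}$. We write $(w,r,a)\to(w',r',a')$ if $w\to w'$, or if $w=w'$ and $(r,a)$ is lexicographically smaller than $(r',a')$.*

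Words and cells whose color lies in $W_b^k$ are *active*. There are $M=(8L)^k$ active words and $N=M\ell p$ active cells.

### 3.2 Requests and costs

A *site* is a pair $(y,z)$ formed by a cell $y$ and a point $z\in Z$. A sequence of sites is *admissible* if any two consecutive terms $(y,z),(y',z')$ are equal or satisfy $y\to y'$. For each admissible sequence of length $h$ we create a request whose $j$-th vertex lies at the $j$-th site of the sequence.

The number of requests is polynomial in $L$ and $m$, and *the requests depend neither on $b$ nor on $d$*. To reach a prescribed larger $n$, we may add dummy requests whose vertices, like the depots, lie at no site.

Consider a tree with center $o$ and one leg for each color $\kappa$. Leg $\kappa$ carries the *stations* $(\kappa,a)$, $0\le a<p$, at distance $\ell+a$ from $o$. We also call $o$ a station, and we denote distances in this tree by $D$.

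If a vertex $v$ lies in an active cell $(w,r,a)$ of color $\kappa$, put $\mathrm{st}_b(v)=(\kappa,a)$. Put $\mathrm{st}_b(v)=o$ for every other vertex. For each cell $y$, put $\pi_y(v)=z$ if $v$ lies at the site $(y,z)$, and $\pi_y(v)=z_0$ if $v$ lies outside $y$. The costs are

$$c^{b,d}_{vv'}=\lambda\,D(\mathrm{st}_b(v),\mathrm{st}_b(v'))+\sum_{y\text{ active}}d(\pi_y(v),\pi_y(v')). \tag{2}$$

They are metric, being a sum of metric costs. Geometrically, each active cell is a copy of $Z$ attached by its root to its station, and the inactive cells are collapsed onto the depot.

### 3.3 Tours obtained from assignments

**Proposition 3.3.** *For every assignment $\sigma$ and every Hamiltonian cycle $T$ on $Z$ there is a feasible tour $t(\sigma,T)$, independent of $b$ and $d$, with the following properties.*

*i. Each map $\pi_y$ sends the tour to $T$, once loops are discarded.*

*ii. For every $b$, the first term of (2) sums to $N\varphi(\mathrm{val}(b,\sigma))$ along the tour.*

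*Consequently,*

$$c^{b,d}\cdot t(\sigma,T)=N\bigl(d(T)+\varphi(\mathrm{val}(b,\sigma))\bigr). \tag{3}$$

*Proof.* Number the labels so that $W^\sigma=\{u_{7L+1},\dots,u_{8L}\}$. Give the letter $(u_i,-)$ rank $i$. Give $(u_i,+)$ rank $i$ if $i>7L$, and rank $8L+i$ otherwise. Conflicting labels $u,u'$ are not both in $W^\sigma$, so $(u,-)$ has a smaller rank than $(u',+)$.

A *block* is the set of all words with a given vector of ranks. Its words have the same color. Order the blocks lexicographically. If $w\to w'$, the block of $w$ comes strictly before that of $w'$.

The tour serves any dummy requests first, and then takes the blocks in order. Within a block it runs through the pairs $(r,a)$ lexicographically, and for each pair it visits the cells $(w,r,a)$ of all words $w$ in the block. Within a cell it visits the sites in the order of $T$, starting at $z_0$. At each site it visits all vertices, in increasing order. This tour is feasible and satisfies (i).

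From one block to the next, the last rank advances cyclically by one, so the last label changes. Consecutive blocks therefore have different colors, and the path between them in the tree passes through $o$. An inactive block contributes no $D$-length. An active block contributes

$$\ell+\ell(p-1)+(\ell-1)(p-1)+(\ell+p-1)=2\ell p,$$

for the outward trip, the $\ell$ laps, the returns between laps, and the trip back to $o$.

Write $v=\mathrm{val}(b,\sigma)$. Exactly $8L-Lv$ ranks belong to labels of $W_b$, so there are $M(1-v/8)^k$ active blocks. The total $D$-length is $2N(1-v/8)^k$, and multiplying by $\lambda$ gives (ii). □

## 4 Structure of feasible tours

Fix $b$ and a feasible tour. A *move* is a step between two vertices with different stations. In this section we assume that the number $R$ of moves satisfies

$$R\le 6hN/\lambda. \tag{4}$$

We first show that only a few cells can be visited in an order that respects $\to$, unless the tour reveals a good assignment.

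**Proposition 4.1.** *Let $U$ be a set of active cells. Suppose that each $y\in U$ is given a time $f(y)$ at which the tour is in $y$, and that $f(y)<f(y')$ whenever $y,y'\in U$ and $y\to y'$. If (4) holds and $|U|>2\delta N$, then an assignment $\sigma$ with $\mathrm{val}(b,\sigma)>0.52$ can be found in polynomial time.*

*Proof.* For an active word $w$, let $U_w$ be the set of cells of $U$ with word $w$. Let $J_w$ be the smallest interval containing $f(U_w)$, which is empty if $U_w$ is empty. If $w\to w'$, then every point of $J_w$ precedes every point of $J_{w'}$.

For a proper prefix $\omega$ of an active word, possibly empty, define $K_\omega\subseteq W_b$ as follows. A label $u$ belongs to $K_\omega$ if there are two active words, beginning with $\omega(u,-)$ and $\omega(u,+)$ respectively, whose intervals meet.

The set $K_\omega$ is conflict-free. Indeed, suppose that $u,u'\in K_\omega$ conflict, and let $\theta$ and $\theta'$ be points at which their respective pairs of intervals meet. The words beginning with $\omega(u,-)$ and $\omega(u',+)$ give $\theta<\theta'$. Those beginning with $\omega(u',-)$ and $\omega(u,+)$ give $\theta'<\theta$, a contradiction.

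There are polynomially many prefixes. If some $K_\omega$ has more than $0.52L$ elements, it extends to the required assignment. We therefore assume that $|K_\omega|\le0.52L$ for all $\omega$, and prove that $|U|\le2\delta N$.

Let $e(w)$ be the number of positions $i$ at which the label of $w_i$ belongs to $K_{w_1\cdots w_{i-1}}$. A prefix $\omega$ has $8L$ active one-letter extensions, of which $2|K_\omega|\le1.04L$ count towards $e$. Summing over one position at a time gives

$$\sum_{w\text{ active}}2^{e(w)}\le(9.04L)^k=1.13^kM. \tag{5}$$

Next fix a color $\kappa$ and a time $\theta$. Let $S$ be the set of active words $w$ of color $\kappa$ with $\theta\in J_w$. We claim the Kraft-type inequality

$$\sum_{w\in S}2^{-e(w)}\le1. \tag{6}$$

If $S\neq\emptyset$, generate a word of $S$ letter by letter, choosing uniformly among the signs that can still be completed to a word of $S$. Both signs are available after a prefix $\omega$ only if the next label belongs to $K_\omega$. Each $w\in S$ is thus generated with probability at least $2^{-e(w)}$, which proves (6).

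Put $n_w=\max\{0,|U_w|-\ell\}$. List the cells of $U_w$ by increasing $f$, which is also their lexicographic order. As there are $\ell$ laps, at least $n_w$ pairs of consecutive cells $y,y'$ share a lap. The two cells of such a pair have different stations, so some move arrives at the station of $y'$ at a time in $(f(y),f(y')]$. Hence at least $n_w$ moves arrive, at a time in $J_w$, at a station with the color of $w$.

Apply (6) to the arrival color and the arrival time of each move that does not end at $o$, and add the resulting inequalities. This gives

$$\sum_w n_w2^{-e(w)}\le R .$$

We now use the Cauchy–Schwarz inequality, the bound $n_w\le\ell p$, and then (5), (4) and (1):

$$\Bigl(\sum_wn_w\Bigr)^2\le R\sum_wn_w2^{e(w)}\le 1.13^kRN\le\frac{12h\cdot0.9944^k}{\delta}\,N^2\le\delta^2N^2 .$$

Therefore $|U|\le M\ell+\sum_wn_w\le2\delta N$. □

**Definition 4.2.** *A cell $y$ is* swept *if there are times $g_0\le g_1\le\dots\le g_h$, at each of which the tour is outside $y$, such that every site of $y$ is visited in each of the $h$ windows $[g_{j-1},g_j]$.*

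**Theorem 4.3.** *Given $b$ and a feasible tour satisfying (4), one can find in polynomial time either an assignment $\sigma$ with $\mathrm{val}(b,\sigma)>0.52$, or at least $(1-2h\delta)N$ swept active cells together with their windows.*

*Proof.* For admissible sequences of length at most $h$ we define a completion time $\theta$. Put $\theta(\emptyset)=0$. Let $\theta(q_1,\dots,q_j)$ be the first time, not earlier than $\theta(q_1,\dots,q_{j-1})$, at which the tour is at site $q_j$. This time exists. Indeed, repeating $q_j$ extends the sequence to a request, and by induction $\theta(q_1,\dots,q_i)$ is at most the time of the $i$-th vertex of that request.

For a cell $y$ and $1\le j\le h$, let $f_j(y)$ be the largest completion time of an admissible sequence of length $j$ that ends in $y$. Put $g_0(y)=0$, $g_h(y)=hn+1$, and

$$g_j(y)=\max\bigl(\{0\}\cup\{f_j(y'):y'\to y\}\bigr),\qquad 1\le j<h .$$

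The tour is in $y$ at time $f_j(y)$, and outside $y$ at time $g_j(y)$. All these times can be computed in polynomial time.

For $1\le j<h$, let $U_j$ be the set of active cells with $g_j(y)<f_j(y)$. If $y'\to y$ and $y\in U_j$, then $f_j(y')\le g_j(y)<f_j(y)$. Proposition 4.1 therefore applies to $U_j$ and $f_j$. Either it yields an assignment, or $|U_j|\le2\delta N$ for every $j$.

In the second case, at least $(1-2h\delta)N$ active cells lie in no $U_j$. Let $y$ be one of them, so that $0<f_j(y)\le g_j(y)$ for $1\le j\le h$. For $j\ge2$, the time $g_{j-1}(y)$ is the completion time of an admissible sequence of length $j-1$ that ends in a cell $y'\to y$. For $j=1$, it is the completion time of the empty sequence. Appending any site $q$ of $y$ keeps this sequence admissible. Thus $q$ is visited at a time in

$$[g_{j-1}(y),f_j(y)]\subseteq[g_{j-1}(y),g_j(y)],$$

and $y$ is swept. □

**Corollary 4.4.** *Given a feasible tour $t$ with $c^{b,d}\cdot t\le6hN$, one can find in polynomial time either an assignment of value above $0.52$, or a Hamiltonian cycle $T$ on $Z$ with*

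$$h(1-2h\delta)N\,d(T)\le c^{b,d}\cdot t.$$

*In particular, if $b$ is far and $\mathrm{TSP}(d)=1$, then $\mathrm{OPT}(c^{b,d})\ge h(1-2h\delta)N$.*

*Proof.* Each move costs at least $\lambda$, so (4) holds. Suppose that Theorem 4.3 returns swept cells. The map $\pi_y$ sends each window of a swept cell $y$ to a closed walk through all points of $Z$. By (2), the lengths of all these walks add up to at most $c^{b,d}\cdot t$. Shortcut the shortest one. □

## 5 Approximation thresholds

### 5.1 General metrics

Let $\alpha_h$ be the approximation threshold of the metric $h$-TSPPD, and $\alpha_1$ that of the metric TSP.

Corollary 4.4 offers two outcomes, and we cannot choose between them. We deal with this by letting the system $(A,b)$ encode a question about the TSP instance itself, so that both outcomes are useful.

**Theorem 5.1.** *Fix $h\ge2$, $\rho\ge1$ and $\varepsilon>0$. A polynomial-time $\rho$-approximation algorithm for the metric $h$-TSPPD yields a polynomial-time $\max\{1,\rho/h+\varepsilon\}$-approximation algorithm for the metric TSP. Consequently, if $\mathrm P\ne\mathrm{NP}$, then $\alpha_h=h\,\alpha_1$.*

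*Proof.* We may assume that $\rho\le2h$, since doubling a spanning tree gives ratio 2 for the TSP. Choose $\delta$ so small that

$$\frac{\rho(1+\delta)}{h(1-2h\delta)}\le\frac\rho h+\varepsilon .$$

Let $(Z,d)$ be a non-trivial TSP instance, scaled so that its minimum spanning tree has length 1. Then $\tau=\mathrm{TSP}(d)$ lies in $[1,2]$.

We define a test for systems $(A,b)$. Run the given algorithm on the costs $c^{b,d}$. If its tour costs at most $6hN$, apply Corollary 4.4, and store the cycle if one is produced. Answer "yes" exactly when an assignment of value above $0.52$ is produced.

If $b$ is far, the answer is "no". If $\mathrm{val}(b)\ge0.96$, then by (3) the tour costs at most $\rho N(\tau+\delta)\le6hN$. In this case either the answer is "yes", or the stored cycle satisfies

$$d(T)\le\frac{\rho(\tau+\delta)}{h(1-2h\delta)}\le\Bigl(\frac\rho h+\varepsilon\Bigr)\tau. \tag{7}$$

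An optimal cycle for $(Z,d)$ can be computed in polynomial time with an NP oracle. Simulate that computation, stopping it at its time bound. Translate each oracle query into a system by Theorem 2.2, and answer it with the test. Return the shortest cycle among the stored ones and the output of the simulation, if there is one. If every answer is correct, the simulation finds an optimal cycle. If some answer is wrong, a cycle satisfying (7) has been stored. This proves the first statement.

If $\mathrm P\ne\mathrm{NP}$, the ratio 1 is impossible, so $\alpha_1\le\alpha_h/h$. Proposition 2.1 gives the reverse inequality. □

**Remark 5.2.** With the bound of Karpinski et al. [2015], the metric TSPPD has no polynomial-time approximation ratio below $123/61$ unless $\mathrm P=\mathrm{NP}$. Proposition 2.1 also extends to any partial order whose chains have at most $h$ vertices: serve a vertex in round $j$ if the longest chain ending at it has $j$ vertices. The threshold $h\alpha_1$ therefore holds for this larger class as well.

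### 5.2 The Euclidean plane

Put $G=p(2^k\ell+1)$, and let $Z=\{z_0\}\cup\{1,\dots,G\}^2$. Let $d$ be the rectilinear distance divided by $G^2$ between grid points, and let $d(z_0,z)=\delta$ for every grid point $z$. The grid has diameter at most $2/G\le\delta$, so $d$ is a metric. Traversing the grid row by row in alternating directions gives a cycle $T_0$ with $d(T_0)\le1+2\delta$.

Number the colors from $0$ to $|W|^k-1$. Place $o$ at the origin, and station $a$ of color number $i$ at the point $(\lambda(ip+a+1),0)$. All stations then lie on a segment of length $\lambda\ell$.

Each station of an active color has $2^k\ell$ cells, which we number from $0$. In cell number $j$, place the site $z_0$ at the station, and the grid site $(z_1,z_2)$ at the offset

$$G^{-2}(jG+z_1,\ z_2)$$

from the station. Every offset has length at most $(2^k\ell+1)/G=\delta$. Place all vertices outside active cells at the origin. Let $\hat c^{\,b}$ be the resulting planar costs.

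**Proposition 5.3.** *The following statements hold.*

*i. $\hat c^{\,b}\le c^{b,d}$ on every edge.*

*ii. $N\le\mathrm{TSP}(\hat c^{\,b})\le(1+3\delta)N$.*

*iii. If $\mathrm{val}(b)\ge0.96$, then $\mathrm{OPT}(\hat c^{\,b})\le(1+3\delta)N$.*

*iv. If $b$ is far, then $\mathrm{OPT}(\hat c^{\,b})\ge h(1-2h\delta)N$.*

*Proof.* Within an active cell, Euclidean distances are at most those given by $d$. The Euclidean distance between two stations is at most $\lambda D$: equality holds on a common leg, and otherwise $D\ge\ell$. For any other pair of vertices, go through their stations. This proves (i), and (iii) follows from (3).

Vertices with different stations are at distance at least $\lambda-2\delta\ge\lambda/2$. Every step that enters a grid site of an active cell from elsewhere has length at least $G^{-2}$. Since there are $NG^2$ such sites, $\mathrm{TSP}(\hat c^{\,b})\ge N$. Conversely, travel along the segment and back, making the detour $T_0$ in each active cell. This costs at most $2\lambda\ell+(1+2\delta)N$. We have $2\lambda\ell=\delta\ell/0.88^k\le\delta N$, which proves (ii).

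Let $b$ be far, and consider a feasible tour of length at most $hN$. It has at most $2hN/\lambda$ moves, so Theorem 4.3 gives at least $(1-2h\delta)N$ swept active cells. Each of the $G^2$ grid sites of such a cell is entered from elsewhere at least once in each of its $h$ windows. These steps are all distinct, and (iv) follows. □

**Theorem 5.4.** *Fix $h\ge2$ and $0<\varepsilon<1/2$. It is NP-hard to distinguish planar instances of the $h$-TSPPD with $\mathrm{OPT}\le(1+\varepsilon)\mathrm{TSP}$ from those with $\mathrm{OPT}\ge(h-\varepsilon)\mathrm{TSP}$. If $\mathrm P\ne\mathrm{NP}$, the approximation threshold in the Euclidean plane is exactly $h$.*

*Proof.* The instance has polynomial size. For small $\delta$, Theorem 2.2 and Proposition 5.3 give the first statement. By parts (iii) and (iv), any ratio below $h(1-2h\delta)/(1+3\delta)$ would also decide the problem of Theorem 2.2, and this bound tends to $h$ as $\delta\to0$. Every ratio above $h$ is attained by combining Proposition 2.1 with the scheme of Arora [1998] or Mitchell [1999]. □

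**Remark 5.5.** If $Z$ consists of three points on a line, (2) is a tree metric. By (3) and Corollary 4.4, the threshold on tree metrics is also exactly $h$ if $\mathrm P\ne\mathrm{NP}$.

## 6 Polyhedral results

Let $\mathsf P_n\subseteq\mathbb R^E$ be the convex hull of the feasible tours. A set has a *linear description of size $s$* if it is the linear image of a set defined by linear equations and $s$ linear inequalities. For a *semidefinite description of size $s$*, the inequalities are replaced by one linear matrix inequality of order $s$. Linear descriptions are the diagonal case.

A *relaxation* is a set $Q\supseteq\mathsf P_n$ with such a description. It may depend on $n$, but not on the costs. It has *gap at most $\rho$* on a class of costs if $c\cdot x\ge\mathrm{OPT}(c)/\rho$ for all $x\in Q$ and all $c$ in the class. The same terms apply to the TSP polytope. For example, the relaxation with subtour and precedence constraints used by Dumitrescu et al. [2008] has a polynomial-size linear description by flows.

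### 6.1 A slack matrix of large rank

We use three standard facts.

- **(F1)** Suppose that a set with a description of size $s$ contains points $x_j$, and that affine functions $a_i$ are non-negative on it. Then $\operatorname{rk}(a_i(x_j))\le s+1$ (Yannakakis [1991], Gouveia et al. [2013], Braun et al. [2019]).
- **(F2)** The rank $\operatorname{rk}$ is subadditive under sums and under partitions of the rows. It is submultiplicative under entrywise products. To see this, take direct sums and Kronecker products of the factors.
- **(F3)** Given $q$ non-empty sets with descriptions of size at most $s$, there is a set that contains them all and satisfies every linear inequality valid for all of them. It has a description of the same kind and of size at most $q(s+1)$. This is the disjunctive construction of Balas [1998], in which the descriptions are homogenized with multipliers that sum to one.

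**Definition 6.1.** *For $A=A_m$, let $B$ be the matrix with entries $B_{b\sigma}=\varphi(\mathrm{val}(b,\sigma))-\delta$, where $b$ ranges over the far vectors and $\sigma$ over all assignments.*

**Proposition 6.2.** $\operatorname{rk}B=2^{\Omega(L)}$.

*Proof.* The polynomial $\psi=\varphi-\delta$ decreases on $[0,1]$ and vanishes at $0.96$. For a large constant $r$, the polynomial

$$H(v)=0.98-v-(v/0.97)^r\,\psi(v)$$

is positive on $[0,1]$. Indeed, on $[0,0.96]$ its last term tends uniformly to zero as $r$ grows. On $[0.96,0.98)$ we have $\psi\le0$ and $0.98-v>0$. On $[0.98,1]$ we have $H(v)\ge-0.02+(0.98/0.97)^r|\psi(0.98)|$.

By a theorem of Bernstein (see Powers and Reznick [2000]), a polynomial that is positive on $[0,1]$ is a non-negative combination of products $v^i(1-v)^j$. Each of the matrices $(\mathrm{val}(b,\sigma))$ and $(1-\mathrm{val}(b,\sigma))$ is a sum of $2L$ non-negative matrices of rank at most one, two for each equation. Applying (F2) to the identity

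$$0.98-v=(v/0.97)^r\psi(v)+H(v)$$

shows that the matrix of Theorem 2.3 has rank at most $L^{O(1)}(\operatorname{rk}B+1)$. □

### 6.2 Relaxations for planar instances

**Theorem 6.3.** *For all $h\ge2$ and $1\le\rho<h$ there is an $\eta>0$ with the following property. For all large $n$, every linear or semidefinite relaxation of $\mathsf P_n$ with gap at most $\rho$ on planar costs has size at least $2^{n^\eta}$.*

*Proof.* Choose $\delta$ so that $h(1-2h\delta)/\rho>1+3\delta$. Use the instance of Section 5.2 for the last matrix of the sequence $(A_m)$ that produces at most $n$ requests, and add dummy requests. Then $L=n^{\Omega(1)}$.

Let $Q$ be such a relaxation, of size $s$. For far $b$ and $x\in Q\cap\mathbb R^E_+$, Proposition 5.3 gives

$$c^{b,d}\cdot x\ \ge\ \hat c^{\,b}\cdot x\ \ge\ h(1-2h\delta)N/\rho\ \ge\ N(d(T_0)+\delta).$$

The affine function $c^{b,d}\cdot x/N-d(T_0)-\delta$ is therefore non-negative on $Q\cap\mathbb R_+^E$. By (3), its value at $t(\sigma,T_0)$ is $B_{b\sigma}$. Fact (F1) yields $s+|E|+1\ge\operatorname{rk}B$, and Proposition 6.2 completes the proof. □

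### 6.3 Relaxations of polynomial size

Let $\gamma_h$ be the infimum of the numbers $\rho$ for which the polytopes $\mathsf P_n$ have polynomial-size linear relaxations with gap at most $\rho$ on metric costs. Define $\gamma_1$ in the same way for the TSP polytopes. The covering step in the next proof resembles the domination argument of Ko [1983] for selective sets.

**Theorem 6.4.** *For every $h\ge2$ we have $\gamma_h=h\,\gamma_1$. The same identity holds when both quantities are defined with semidefinite relaxations.*

*Proof.* Take a TSP relaxation on $hn+1$ vertices with gap at most $\gamma$. Its preimage under the map that merges the two depots is a relaxation of $\mathsf P_n$ of the same size. By Proposition 2.1 it has gap at most $h\gamma$. Hence $\gamma_h\le h\gamma_1$.

Conversely, suppose that the polytopes $\mathsf P_n$ have polynomial-size relaxations with gap at most $\rho$. Fix $\delta$ so small that

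$$\beta=h(1-2h\delta)/\rho-\delta>0.$$

For large $m$, carry out the construction of Section 3 with $A=A_m$ and $|Z|=m$. The corresponding relaxation has size $s=m^{O(1)}$. Let $Q$ be its intersection with the affine hull of the tours $t(\sigma,T)$. This only adds equations, so the size is still $s$.

Each $\pi_y$ induces a linear map from edge vectors on $V$ to edge vectors on $Z$, with loops discarded. By Proposition 3.3(i), these maps agree on all tours $t(\sigma,T)$. They therefore agree on $Q$, and we denote their common restriction by $\Pi$. For $x\in Q$, (2) becomes

$$c^{b,d}\cdot x=N\bigl(d\cdot\Pi x+\Lambda_b(x)\bigr).$$

Here $\Lambda_b$ is linear, does not depend on $d$, and takes the value $\varphi(\mathrm{val}(b,\sigma))$ at $t(\sigma,T)$.

For far $b$, define

$$Q_b=\{\Pi x:\ x\in Q,\ \Lambda_b(x)\le\delta\}.$$

This set has a description of size $s+1$. If $\mathrm{TSP}(d)=1$, Corollary 4.4 and the gap assumption give $d\cdot\Pi x+\Lambda_b(x)\ge\beta+\delta$ on $Q$. By scaling,

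$$d\cdot\xi\ge\beta\,\mathrm{TSP}(d)\qquad\text{for all }\xi\in Q_b\text{ and all metrics }d\text{ on }Z. \tag{8}$$

It remains to cover the Hamiltonian cycles on $Z$ by a few sets $Q_b$. We claim that, for every non-empty set $\mathcal T$ of such cycles, some $Q_b$ contains at least half of $\mathcal T$.

Suppose not, and draw $T_1,\dots,T_L$ independently and uniformly from $\mathcal T$. A given $Q_b$ contains all of them with probability less than $2^{-L}$, and there are at most $2^L$ far vectors. We can therefore fix the cycles so that every $Q_b$ misses some $T_i$.

For each $i$, the set $\{x\in Q:\Pi x=T_i\}$ has a description of size $s$ and contains $t(\sigma,T_i)$ for every $\sigma$. If $T_i\notin Q_b$, then $\Lambda_b-\delta$ is positive on this set. By (F1), the rows of $B$ with $T_i\notin Q_b$ form a matrix of rank at most $s+1$. By (F2),

$$\operatorname{rk}B\le L(s+1)=m^{O(1)}.$$

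For large $m$ this contradicts Proposition 6.2, and the claim follows.

Apply the claim repeatedly to the cycles not yet covered. After at most $\log_2(m!)+1\le m^2$ steps, the chosen sets $Q_b$ contain every cycle. By (F3) and (8), they combine into a relaxation of the TSP polytope on $m$ vertices. It is of the same kind as $Q$, its size is at most $m^2(s+2)$, and its gap is at most $1/\beta$.

For the finitely many small values of $m$, use the TSP polytope itself. Letting $\delta\to0$ gives $\gamma_1\le\rho/h$. □

Pelleriti and Pokutta [2026, Main Theorem 5] show that $\gamma_1\ge1.0088$ for both kinds of relaxations. Every polynomial-size family of relaxations of the TSPPD polytope therefore has metric gap at least $2.0176$.

### 6.4 Branch-and-cut trees

Exponentially large classes of cuts need not have small extended descriptions. They can be treated with the certificate argument of Karp and Papadimitriou [1982].

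A family $\mathcal F$ of valid inequalities for the polytopes $\mathsf P_n$ is *recognizable* if its members have encoding length polynomial in $n$ and membership in $\mathcal F$ belongs to NP. This covers the subtour, precedence, generalized order, order matching, $\pi$-, $\sigma$-, lifted subtour and depot constraints of Dumitrescu et al. [2008], together with their generalized forms. It also covers their start-end constraints on sets of bounded size.

An *$\mathcal F$-tree for the bound $z$* is a binary tree that branches on edge variables and has the following property. At each leaf, $c\cdot x\ge z$ holds for all $x\in[0,1]^E$ that satisfy the branching decisions and all members of $\mathcal F$ for $\mathsf P_n$.

**Theorem 6.5.** *Fix $h\ge2$, $1\le\rho<h$ and a recognizable family $\mathcal F$. If every planar instance has an $\mathcal F$-tree of size polynomial in $n$ for the bound $\mathrm{OPT}(c)/\rho$, then $\mathrm{NP}=\mathrm{coNP}$.*

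*Proof.* Choose $\delta$ as in Theorem 6.3. Let $b$ be far, and take the assumed tree for $\hat c^{\,b}$. By Proposition 5.3, the constraints at each leaf are inconsistent with the rational inequality

$$c^{b,d}\cdot x\le(1+3\delta)N. \tag{9}$$

By Helly's theorem, at most $|E|+1$ members of $\mathcal F$ are needed for this at each leaf. The tree, these members and their membership certificates form a polynomial-size certificate that can be checked by linear programming.

If $\mathrm{val}(b)\ge0.96$, no such certificate exists. Indeed, some tour $t(\sigma,T_0)$ satisfies (9) and the constraints of one leaf. By Theorem 2.2, every language in coNP therefore belongs to NP. □

## 7 Conclusions

For metric costs, precedence pairs exactly double the best integrality gap of polynomial-size relaxations of the TSP and, if $\mathrm P\neq\mathrm{NP}$, its approximation threshold. Requests with $h$ stops multiply both quantities by $h$. Determining these quantities for the TSPPD is thus the same problem as determining them for the TSP. In the Euclidean plane the approximation threshold of the TSPPD is 2, again if $\mathrm P\neq\mathrm{NP}$.

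These are worst-case results. They use large instances with highly structured requests, and they do not contradict the practical value of known cuts. They do not determine how strong efficiently computable bounds can be on uniformly random instances.
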